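# Filling In Strong Ties by Iterating Network Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong ties in a social network are usually reported by only a few users, the *adopters* of a feature such as a phone book. Rotabi, Kamath, Kleinberg and Sharma predict the missing ties from squares that combine two reported ties with two unlabeled edges. Such a prediction can never reach a tie between two non-adopters. We ask what happens when the predictions are fed back as labels: how many adopters does a community need before the predictor fills in the rest?

We answer this question in their planted models, where a community has $c$ nodes and edge density $\rho/\sqrt c$. There is a critical number of adopters. Below it almost no strong ties are found, and above it almost all are. For every fixed $\rho>0$ it has order $c^{1/3}$, the point at which two reported ties first share a node. As $\rho$ decreases it grows like $c^{1/3}e^{(1+o(1))/(6\rho^4)}$. In sparse communities a second mechanism takes over, and the critical *fraction* of adopters is asymptotically the reciprocal of the expected number of squares on a strong tie.

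## 1. Introduction

A social platform typically sees a dense graph $G_L$ of connections, and only a fragment of the graph $G_S$ of strong ties inside it. The fragment comes from an optional feature. A phone-book edge, for instance, is visible only when both of its ends have uploaded their contacts. Rotabi et al. [16] showed on Twitter that missing strong ties can be predicted from short cycles that mix the two graphs, and that squares add substantially to what triangles provide. They supported this with planted models in which a strong tie lies on about $\rho^2$ triangles but about $\sqrt c\,\rho^3$ squares.

Their analysis counts unlabeled cycles, while their predictor needs labels, so it leaves open how many labels are required. Used once, the square score reaches only edges that touch an adopter. With $m$ adopters among $c$ nodes, this is at most about a $2m/c$ fraction of the strong ties. But every predicted tie can take part in new squares, and it is natural to run the predictor again.

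**A critical mass of adopters.** We show that the iterated predictor jumps from finding almost nothing to finding almost everything, and we locate the jump. We assume $\sqrt c\,\rho^3\to\infty$, which is needed for almost all strong ties to lie on a square.

| Density | Critical number of adopters |
|---|---|
| $\rho>0$ fixed | $\Theta(c^{1/3})$ |
| $(\ln c)^{-1/4}\le\rho=o(1)$ | $c^{1/3}\exp\big((1+o(1))/(6\rho^4)\big)$ |
| between the adjacent rows | $c^{1/2+o(1)}$ |
| $\rho=o((\ln c)^{-1/2})$ | $(1+o(1))\sqrt c/\rho^3$ |

**Ladders and hubs.** Two mechanisms produce these values. In sparse communities, labels spread along *ladders*: chains of squares with one rail made of reported ties. The community is filled in when these ladders percolate. In denser communities a rare local event comes first. A single pair of adjacent reported ties grows into a *hub*, a node with enough known ties to keep generating more. This has probability about $e^{-1/(2\rho^4)}$, and the main technical step is to prove that no other way of growing is substantially more likely.

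We first review related work and define the process. We then state the thresholds and analyze the two mechanisms in turn.

## 2. Related Work

Our question touches three lines of research: (a) strong-tie and community detection, (b) motif percolation, and (c) bootstrap percolation.

Structural approaches to tie strength have mostly relied on triangles [10, 17]. The square score and the planted models are from [16]. Recent work recovers many small planted communities without labels [5, 9]. We instead follow how a given set of labels spreads.

Iterating the *triangle* score gives clique percolation [7]. For fixed $\rho<1/\sqrt2$ its clusters have size $O(\ln c)$ [4], so almost nothing is found unless $m=c^{1-o(1)}$. For any fixed $\rho$, a fraction about $e^{-\rho^2}$ of the ties lie on no triangle at all. The closest process to ours is square percolation, which moves between squares sharing a diagonal. Its threshold $\rho=(\sqrt6-2)^{1/2}$ was conjectured in [4] and proved by Behrstock, Falgas-Ravry and Susse [3]. In our process, two known edges from *different* squares can also start a new square. This removes the threshold at constant $\rho$ altogether.

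Growth from a rare nucleus is familiar in bootstrap percolation on random graphs [1, 2, 11]. Our construction of a hub is a propagation process in the sense of Coja-Oghlan, Onsjö and Watanabe [6]. Its survival exponent is that of a time-varying branching process studied by Angel and Kolesnik [1]. The matching bound for the full square process requires a new argument. Sharp thresholds are also known for edge-spreading rules whose applications are sampled independently [13, 15]. Here the squares are dependent, and the initial labels are concentrated on a small set of nodes.

## 3. Methods

### 3.1 Prediction Task

We are given $G_L$, a set $A$ of adopters, and the strong ties with both ends in $A$. These ties are the initially *known* edges. We say that a predictor *fills in* if the fraction of strong ties that it makes known tends to $1$ in probability. It *stalls* if this fraction tends to $0$.

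### 3.2 Prediction Algorithm

The square scores of [16], inside and outside together, count the 4-cycles through an edge $ab$ whose two edges not incident to $a$ are known. We label every edge with a positive score, and repeat. Call two distinct nodes *linked* if they are joined by a path of two known edges. The algorithm applies the following rule until nothing changes.

> **Square rule.** If $b$ and $b'$ are linked and $a$ is adjacent to both in $G_L$, then $ab$ and $ab'$ become known.

The outcome does not depend on the order of application. As a toy example, suppose $hb_1$ and $hb_2$ are reported and $w$ is adjacent to $b_1$ and $b_2$. Then $wb_1$ and $wb_2$ become known, which links $w$ to $h$. Any third common neighbor $b_3$ of $w$ and $h$ now gives $h$ a new known tie.

## 4. Theoretical Modeling

### 4.1 Graph Models

In the *single planted model*, $n$ nodes are partitioned uniformly at random into communities of size $c$. Each pair inside a community forms a strong tie independently with probability $p=\rho/\sqrt c$. The *double planted model* takes the union of two independent such graphs, whose communities are said to have Type 1 and Type 2. In both models, each pair sharing no community forms a weak tie independently with probability $r$.

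Most of the analysis concerns one community, that is, the random graph $G=G(c,p)$ with a fixed set $A$ of $m$ adopters. We let $c\to\infty$ and write

$$u=\frac1{\rho^2}=\frac1{cp^2},\qquad \lambda=cp,\qquad \mu=c^2p^3=\sqrt c\,\rho^3 .$$

Thus $\lambda=\mu u$, $\lambda u=1/p$ and $u^2p=1/\mu$. We always assume $\rho=O(1)$ and $\mu\to\infty$. We fix $\delta\in(0,1)$, and "w.h.p." means with probability tending to $1$.

### 4.2 Theoretical Analysis

**Theorem 1.** *Suppose $\rho^2\ln c\to0$. The square rule stalls if $m\le(1-\delta)c/\mu$, and fills in if $m\ge(1+\delta)c/\mu$.*

**Theorem 2.** *(a) Suppose $\rho\to0$ and $\rho^4\ln c\ge1$. The square rule stalls if $m\le c^{1/3}e^{(1-\delta)/(6\rho^4)}$, and fills in if $m\ge c^{1/3}e^{(1+\delta)/(6\rho^4)}$.*

*(b) Suppose $\rho>0$ is fixed. The square rule stalls if $m/c^{1/3}\to0$, and fills in if $m/c^{1/3}\to\infty$.*

**Theorem 3.** *In either planted model, let each node adopt independently with probability $m/c$, and suppose $(c+nr)^6=o(n)$. Then Theorems 1 and 2 hold for the whole network, and w.h.p. only $o(n)$ weak ties become known. This remains true in the double planted model if only the Type-1 edges count as strong.*

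Theorem 3 includes the setting $c=\Theta(\ln n)$, $r=(\ln n)/n$ of [16]. In its last variant the labels are indispensable, since the two types are symmetric in $G_L$.

#### 4.2.1 Basic Properties

We begin with three tools. Call a pair $\{a,b\}$ *ready* if the edge $ab$ ends up known when the rule is run on the graph with $ab$ added. In that case $a$ and $b$ are *partners*.

**Lemma 1.** *The rule fills in (respectively, stalls) if and only if the expected fraction of ready pairs tends to $1$ (respectively, $0$). This expected fraction is nondecreasing in $p$ and in $m$.*

*Proof.* The graph $G+ab$ has the law of $G$ conditioned on containing $ab$. So the expected number of known edges is $p$ times the expected number of ready pairs. The total number of edges is concentrated around $p\binom c2$. Adding edges or adopters preserves readiness. ∎

This gives the third row of the table. If $1/\ln c\le\rho\le(\ln c)^{-1/4}$, we apply Theorems 1 and 2 at the two endpoints. The rule stalls for $m\le c^{1/2-\delta}$ and fills in for $m\ge2\sqrt c\,\ln^3c$.

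To prove that the rule fills in, we start from $G_0=G(c,p_0)$, where $p_0=(1-\xi)p$ for a small constant $\xi=\xi(\delta)>0$. We then add at most ten *sprinkles*, each an independent $G(c,q)$ with $q=\xi p/10$. The union can be coupled to lie inside $G$. We use two immediate facts.

- **(R1)** An edge sprinkled onto a ready pair becomes known.
- **(R2)** If $b$ is linked to a neighbor of $a\ne b$, then $\{a,b\}$ is ready. Hence, given $\ell$ nodes linked to $b$, a sprinkle makes each remaining node a partner of $b$ independently with probability at least $1-e^{-q\ell}$.

**Lemma 2.** *Suppose $\rho\to0$ and at least $\beta c^2$ pairs are ready, where $\beta^2\mu\to\infty$. After six sprinkles, w.h.p. all but $o(c^2)$ pairs are ready.*

*Proof.* Suppose $b$ has at least $\beta c/4$ partners, each having at least $\beta c$ partners. We claim that after three sprinkles, $b$ has $(1-o(1))c$ partners w.h.p.

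Since $\beta cq\to\infty$, the first sprinkle w.h.p. gives $b$ a set $Z$ of $k=\lceil\beta cq/8\rceil$ known neighbors among those partners. Note that $k=o(\beta c)$ and $kq=o(1)$. For $w\notin Z\cup\{b\}$, let $k_w$ count the partners of $w$ in $Z$, so that $\sum_wk_w\ge k\beta c/2$. The second sprinkle links each $w$ to $b$ independently with probability at least $qk_w/2$. So w.h.p. $b$ is linked to $\ell=\lceil qk\beta c/8\rceil$ nodes. Here $\ell=O(\lambda^2)=o(c)$ and $q\ell=\Theta(\beta^2\mu)\to\infty$, and (R2) proves the claim.

The graph of ready pairs has a subgraph of minimum degree at least $\beta c$. By the claim and Markov's inequality, three sprinkles w.h.p. give at least $\beta c/2$ of its nodes $(1-o(1))c$ partners each. All but $o(c)$ nodes then have at least $\beta c/4$ partners among these. A second application of the claim finishes the proof. ∎

To prove that the rule stalls, we expose $G[A]$ and run the rule through *tests*. A test has two linked *ends* $b,b'$ and a *center* $a$, where $j\in\{1,2\}$ of the pairs $ab,ab'$ are not yet known. If both are edges, the test succeeds and both become known. Otherwise we learn only that it failed. No test is repeated, and we call $p^j$ the *intensity* of the test.

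**Lemma 3.** *Given the past, a test succeeds with probability at most its intensity. Suppose each test receives a weight $f\ge0$ determined by the past, and let $x>0$. With probability at least $1-e^{-x}$, at all times*

$$\sum_{\text{successful tests}}f\ \le\ x+\sum_{\text{tests made}}(e^f-1)\,p^j. \tag{1}$$

*Proof.* The past consists of the presence of the known edges, together with a decreasing event in the other edges. Harris's inequality gives the first claim. The exponential of the difference of the two sums is therefore a nonnegative supermartingale starting at $1$, and its maximal inequality gives (1). ∎

Below, $D(v)$ is the current number of known edges at $v$, and $\Lambda(v)$ is the current number of nodes linked to $v$.

#### 4.2.2 Ladders

In this section $u/\ln c\to\infty$. The next two lemmas prove Theorem 1.

**Lemma 4.** *If $m\le(1-\delta)c/\mu$, then w.h.p. $D(v)\le5u/\delta$ for all $v$ at all times. Since $u=o(\lambda)$, the rule stalls.*

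*Proof.* As $mp\le(1-\delta)u$, w.h.p. all degrees in $G[A]$ are at most $(1-\delta/2)u$. Put $K=5/\delta$ and $\eta=\delta/10$. Stop the tests as soon as one of the following conditions fails:

- every adopter has $D\le Ku$;
- every non-adopter has $D\le\eta u$;
- every non-adopter has at most $\eta^2u/K$ known edges to adopters.

Before each test, summing degrees over known neighbors gives

$$\Lambda(v)\le(1-\delta/2+\eta)Ku^2\quad(v\in A),\qquad \Lambda(v)\le2\eta^2u^2\quad(v\notin A).$$

Fix $v$. At most $3K^2u^3$ tests with $j=1$ involve $v$, and their total intensity is at most $3K^2u/\mu=o(u)$. Using also $mu^2p^2\le u/\mu=o(u)$, we bound the total intensity of three families of tests.

**$v$ is an end.** The intensity is at most $\Lambda(v)/u+o(u)$.

**$v$ is the center.** There are at most $mKu^2+c\eta^2u^2$ linked pairs, so the intensity is at most $\eta^2u+o(u)$.

**$v\notin A$ and a tested edge joins $v$ to an adopter.** There are at most $2mKu^2$ such tests, so the intensity is $o(u)$.

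Apply (1) to each family with $f=\sqrt{(\ln c)/u}$ and $x=2\ln c$. W.h.p., for every $v$, the number of successes in each family exceeds the stated bound by at most $o(u)$. A success adds at most one edge at each end and two at the center. So up to and including the stopping time, an adopter has

$$D\le u+(1-\delta/2+\eta)Ku+2\eta^2u+o(u)<Ku .$$

A non-adopter has $D\le4\eta^2u+o(u)<\eta u$, with $o(u)$ known edges to adopters. Hence no condition ever fails. ∎

For the converse we use two published facts.

**(F1)** If $\nu p_0/\ln\nu\to\infty$, then w.h.p. $G(\nu,p_0)$ has a spanning regular subgraph of degree $(1-o(1))\nu p_0$ whose nontrivial eigenvalues are $o(\nu p_0)$ in absolute value. Indeed, it contains $(1-o(1))\nu p_0/2$ edge-disjoint Hamilton cycles [12, Theorem 3]. The remaining edges have maximum degree $o(\nu p_0)$, and the adjacency matrix is within $o(\nu p_0)$ of its expectation in operator norm [8].

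**(F2)** Fix a small $\varepsilon>0$. Take a $d$-regular graph on $\nu$ vertices with $d=o(\nu)$ and nontrivial eigenvalues $o(d)$ in absolute value. Keep each vertex independently with probability at least $(1+\varepsilon)/d$. W.h.p. the kept vertices contain a connected set of size at least $\varepsilon\nu/d$ (Krivelevich [14, Theorem 3]).

**Lemma 5.** *If $m\ge(1+\delta)c/\mu$, the rule fills in.*

*Proof.* By Lemma 1 we may take $m=\lceil(1+\delta)c/\mu\rceil=o(c)$, so that $mp\sim(1+\delta)u$. Let $B$ be the set of non-adopters. Take regular subgraphs $H_A\subseteq G_0[A]$ and $H_B\subseteq G_0[B]$ from (F1).

Let $H$ be their tensor product: $(z,w)$ and $(b,a)$ in $A\times B$ are adjacent when $zb\in H_A$ and $wa\in H_B$. Its degree is $d\sim mcp_0^2$. Its eigenvalues are products of those of the factors, so the nontrivial ones are $o(d)$. Keep $(b,a)$ if $ba\in G_0$, which is independent of $H$. Since $p_0d\to(1-\xi)^3(1+\delta)>1$, (F2) gives a connected set $C$ of $\Omega(p^{-2})=\Omega(cu)$ edges between $A$ and $B$.

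These edges are the rungs of our ladders. If $zw$ is known and $ba$ is adjacent to it in $C$, then $b$ and $w$ are linked through $z$, and $a$ is adjacent to both. So once one edge of $C$ is known, all of $C$ is known.

View $C$ as a bipartite graph. Repeatedly delete nodes whose degree is below a quarter of the original average on their side. At least half the edges survive, and the surviving degrees are $\Omega(\lambda)$ in $A$ and $\Omega(u)$ in $B$. W.h.p. every node has $O(u)$ adopter neighbors, so $\Omega(c)$ nodes of $B$ survive. For each such node $a$, choose $ba\in C$ and an adopter $b'$ linked to $b$. One sprinkle w.h.p. contains some edge $ab'$. This makes $ba$ known, and with it all of $C$.

Next, w.h.p. no two nodes have $s=\lceil\sqrt\mu\,\rceil$ common neighbors in $G_0$, because $c^2u^{-s}/s!\to0$. To see this limit, note that $s!=c^{\omega(1)}$ if $\mu\ge\ln^2c$, and that $u=(\sqrt c/\mu)^{2/3}\ge c^{1/4}$ otherwise.

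Take $k=\Theta(u)$ surviving neighbors of a surviving $a\in B$. Their neighborhoods in $C$ cover at least $k\,\Omega(\lambda)-k^2s=\Omega(1/p)$ nodes, all of which except $a$ are linked to $a$. By (R2), one more sprinkle w.h.p. creates $\Omega(c^2)$ ready pairs, and Lemma 2 applies. ∎

#### 4.2.3 Hubs

In this section $u\to\infty$ and $u^2\le\ln c$. We first show how a hub forms.

**Lemma 6.** *If $m\ge c^{1/3}e^{(1+\delta)u^2/6}$, the rule fills in.*

*Proof.* If $u^2>(1-\delta/2)\ln c$, then $m\ge c^{1/2+\Omega(1)}$, and we apply Lemma 1 and Theorem 1 at $\rho=1/\ln c$. Passing to subsequences, we may therefore assume $u^2\le(1-\delta/2)\ln c$. Put

$$M=\lceil e^{(1+\delta/2)u^2/2}\rceil\le c^{1/2-\Omega(1)},$$

and reduce $m$ to $\lceil u(cM)^{1/3}\rceil$. Then $mp\to0$, and the expected number of components of $G_0[A]$ that are three-node paths is $\Theta(m^3p^2)=\Theta(u^2M)$. By Chebyshev's inequality there are w.h.p. at least $M$ of them. We run one trial from each of $M$ such paths, using a pool that initially contains all non-adopters.

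**One trial.** Let the path be $a_1ha_2$. Expose the neighborhood $Y$ of $h$ in the pool, and abandon the trial if $|Y|>\lambda$. Otherwise remove $Y$ from the pool, and call the remaining pool $W$. Since $M\lambda=o(c)$, we always have $|W|\sim c$. The trial exposes only pairs meeting $Y\cup\{h,a_1,a_2\}$, so later trials use fresh pairs.

Initially $a_1$ and $a_2$ are *active*. In step $t$ we take an unused active node $a_t$. We expose, one at a time, its edges to the nodes of $W$ that have at most one neighbor among $a_1,\dots,a_{t-1}$. When a node $w$ gains its second such neighbor, we expose its edges to the inactive nodes of $Y$ and activate one neighbor if there is one. As in the toy example, every active node is a known neighbor of $h$. The trial succeeds when $T=\lfloor\lambda/\ln c\rfloor$ nodes are active.

We have $T=o(\lambda)$ and $T\lambda=o(c)$. By Chernoff bounds, except with probability $\exp(-c^{\Omega(1)})$, we have $|Y|\sim cp_0$, and every step $t$ begins with at least $(t-1)n_0$ nodes of $W$ having exactly one earlier neighbor. Here $n_0\sim cp_0$ is an integer. Each of these nodes causes an activation with conditional probability at least some $\pi\sim cp_0^3$.

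Outside the exceptional event, the numbers of activations thus dominate independent variables $\mathrm{Bin}((t-1)n_0,\pi)$, where $n_0\pi\sim(1-\xi)^4/u^2$. By Lemma 9 in the Appendix, the trial succeeds with probability at least

$$\exp\Big(-\frac{(1+o(1))\,u^2}{2(1-\xi)^4}\Big).$$

For small $\xi$ this is $\omega(1/M)$, so w.h.p. some trial succeeds.

**From one hub to the community.** Write $x\approx y$ when $x$ and $y$ agree up to a factor $(\ln c)^{O(1)}$. Then $T\approx1/q\approx\mu\approx\sqrt c$. Split the $T$ active nodes into halves $Y_1$ and $Y_2$. Each of the following statements holds w.h.p. by Chernoff bounds.

A first sprinkle gives a set $X$ of $\approx c$ other nodes with a neighbor in $Y_1$. By (R2), all pairs between $X$ and $Y_2$ are ready. By (R1), a second sprinkle gives each node of $Y_2$ $\approx\sqrt c$ known neighbors, and gives $\approx c$ nodes of $X$ a known neighbor in $Y_2$. Each of the latter is linked to $\approx\sqrt c$ nodes, so a third sprinkle gives it $\approx c$ partners. Lemma 2 now applies with $\beta\approx1$. ∎

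We turn to the converse, and assume $m\le c^{1/3}e^{(1-\delta)u^2/6}$. Then $mp\le c^{-\delta/6}$. By first moments, w.h.p. $G[A]$ is a forest whose components have at most $k_0=\lceil6/\delta\rceil$ nodes, and at most $M'=e^{(1-\delta)u^2/2}$ of them have three or more nodes. Only these components contain linked pairs.

We process these components one after another. Within each, we process one linked pair at a time, making all its tests consecutively. A test is *regular* if its center is a non-adopter with no known edge. When a regular test succeeds, its center becomes a *child* of the two ends, which are its *parents*. A component together with its descendants is a *cluster*.

We halt at the first irregular success, or when a cluster reaches $\lfloor u^4\rfloor$ nodes. Until then, the irregular tests have total intensity at most

$$M'u^8\big(u^4p+(m+M'u^4)p^2\big)=o(1), \tag{2}$$

because $M'p\le c^{-\delta/2}$. The next lemma controls the other way of halting.

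**Lemma 7.** *A given cluster reaches $\lfloor u^4\rfloor$ nodes with probability at most $e^{-(1/2-o(1))u^2}$.*

*Proof.* Number the nodes of the cluster in order of appearance, and let $N$ be its current size. All union bounds below are over these numbers. Put $\theta=1/600$, and call a node *heavy* if $D\ge\theta u^2$. Stop when $N=\lfloor u^4\rfloor$, when there are at least $1800$ heavy nodes, or when some degree reaches $\lfloor u^2\rfloor$. It suffices to bound the probability of stopping.

The regular tests of one pair have total intensity at most $1/u$. So by (1), except with probability $O(u^8)e^{-u^2}$, the following hold at all times.

- **(a)** For each set $S$, at most $\frac2u\sum_{b\in S}\Lambda(b)+4|S|\ln u+u^2$ nodes have a parent in $S$.
- **(b)** $N\le k_0+\|D\|^2/u+u^2$, where $\|D\|$ is the Euclidean norm of the degree vector of the cluster.
- **(c)** Each $b$ has at most $(1+u^{-1/2})P_b/u+u^{5/2}$ grandchildren, where $P_b$ counts the linked pairs containing a child of $b$.
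- **(d)** Each pair has at most $(u^2+1)/\ln u$ children.

For (a), take $f=1$ on the pairs meeting $S$ and $x=4|S|\ln u+u^2$, and use $\sum_Su^{-4|S|}\le e$. For (b), (c) and (d), take $x=u^2$ and respectively $f=1$, $u^{-1/2}$ and $\ln u$ on the relevant pairs. In (b) we use that there are at most $\|D\|^2/2$ linked pairs. We now assume (a)–(d), and consider times up to and including the stopping time.

**The cluster stays small.** Every node has at most $k_0$ known neighbors that are not its children. Hence (a) gives

$$\sum_{b\in S}D(b)\le\frac4u\sum_{b\in S}\Lambda(b)+9|S|\ln u+2u^2 .$$

Let $\mathbf A$ be the adjacency matrix of the known edges in the cluster, so that $\Lambda\le\mathbf AD$ entrywise. Taking $S=\{b:D(b)>\frac4u\Lambda(b)+9\ln u\}$ shows that

$$D\le\tfrac4u\,\mathbf AD+9\ln u+\zeta,\qquad \zeta\ge0,\quad\|\zeta\|_1\le2u^2. \tag{3}$$

Orient edges from children to parents, and orient the initial tree toward a root. All out-degrees are at most $2$. Therefore any subgraph of maximum degree $\Delta$ has adjacency norm at most $2\sqrt{2\Delta}\le3\sqrt\Delta$.

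Write $D=D'+D''$, where $D''$ is the restriction to heavy nodes. There are at most $1801$ of these, so $\|D''\|=O(u^2)$. Restricting (3) to the other nodes gives

$$\|D'\|\le12\sqrt\theta\,\|D'\|+12\|D''\|+9\sqrt N\ln u+2u^2 .$$

Since $12\sqrt\theta<1/2$, we get $\|D\|=O(u^2+\sqrt N\ln u)$. Then (b) gives $N=O(u^3)+o(N)$, and so

$$N=O(u^3),\qquad\|D\|=O(u^2). \tag{4}$$

In particular, we do not stop because of $N$.

**Each node grows essentially on its own.** Fix $b$. For $w\ne b$, let $k_w$ be the number of children of the pair $\{b,w\}$. The nodes $b$ and $w$ have at most $k_w+2k_0$ common known neighbors. A pair containing a child of $b$ is linked either through $b$ or through some $w\ne b$, so

$$P_b\le\tfrac12D(b)^2+\sum_{w\ne b}(k_w+2k_0)D(w).$$

By (d), $\sum_wk_w^2\le D(b)\max_wk_w=o(u^4)$. Also $\sum_wD(w)\le4N$. Cauchy–Schwarz and (4) now give $P_b\le D(b)^2/2+o(u^4)$.

A node linked to $b$ is a grandchild of $b$, or the other parent of a child of $b$, or is linked through one of the at most $k_0$ non-child neighbors of $b$. The last two kinds number $O(u^2)$. So (c) yields $\Lambda(b)\le D(b)^2/(2u)+o(u^3)$. Consequently there is a deterministic $\eta=\eta(u)\to0$ with the following property.

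> $(\ast)$ For all $b$ and $j$, the $j$-th child of $b$ comes from one of the first $j^2/(2u)+\eta u^3$ processed pairs containing $b$.

It remains to show that $(\ast)$ makes the other two reasons for stopping unlikely.

**There are 1800 heavy nodes.** Fix a set of $1800$ nodes, and give weight $1$ to the first $\lfloor\theta^2u^3\rfloor$ pairs containing each. The last sum in (1) is at most $3600\,\theta^2u^2=u^2/100$. If all these nodes become heavy and $(\ast)$ holds, the weighted pairs have at least $1800(\lfloor\theta u^2\rfloor-k_0)/2=\frac32u^2-O(1)$ children. By (1) and a union bound, this case has probability at most $u^{O(1)}e^{-u^2}$.

**Some degree reaches $\lfloor u^2\rfloor$.** Fix $b$, and give the $i$-th pair containing $b$ the weight $f_i=\max\{0,\frac12\ln\frac{u^3}{2i}\}$. The last sum in (1) is at most

$$u^2\int_0^{1/2}\big((2s)^{-1/2}-1\big)\,ds=\frac{u^2}2 .$$

If $D(b)$ reaches $\lfloor u^2\rfloor$ and $(\ast)$ holds, the left side of (1) is at least

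$$\sum_{j=1}^{\lfloor u^2\rfloor-k_0}-\tfrac12\ln\Big(\frac{j^2}{u^4}+2\eta\Big)=(1-o(1))\,u^2\int_0^1(-\ln y)\,dy=(1-o(1))\,u^2 .$$

So this case has probability at most $u^4e^{-(1/2-o(1))u^2}$, which proves the lemma. ∎

*Proof of Theorem 2.* By (2), Lemma 7 and a union bound over at most $M'$ clusters, w.h.p. we never halt. The rule then ends with at most $m+2M'u^4=o(c\lambda)$ known edges. Together with Lemma 6, this proves (a).

For (b), if $m=o(c^{1/3})$ then $m^3p^2\to0$, so w.h.p. no pair is linked and nothing is added. If $m/c^{1/3}\to\infty$, apply (a) with a density parameter that tends to $0$ slowly enough, and use Lemma 1. ∎

#### 4.2.4 Single and Double Planted Models

It remains to check that labels rarely pass between communities.

*Proof of Theorem 3.* Call a square of $G_L$ *mixed* if its nodes do not lie in one community. Each side is a Type-1 edge, a Type-2 edge, or an edge between nodes sharing no community. In a mixed square, the sides of either planted type form a forest. A given forest with $j$ edges on four nodes lies within communities of a given type with probability at most $(2c/n)^j$. So the expected number of mixed squares is at most $n^4(4c/n+r)^4=O((c+nr)^4)$. The expected number of pairs sharing two communities is $O(c^2)$.

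Call a community *insulated* if it meets no mixed square and contains no such pair. The mixed squares and the non-insulated communities contain $O(c^2(c+nr)^4)=o(n)$ edges in expectation.

In an insulated community the rule runs exactly as it would on that community alone. Outside the $o(n)$ exceptional edges, the outcome therefore agrees with separate runs on copies of $G(c,p)$. By monotonicity we may assume $m\to\infty$, and then each copy has $(1+o(1))m$ adopters w.h.p. The network has $\Theta(n\lambda)$ strong ties, so the thresholds follow from Theorems 1 and 2, with $\delta/2$ in place of $\delta$, and Markov's inequality.

An edge whose ends share no community becomes known only through a mixed square. If only Type-1 edges are strong, an insulated Type-2 community starts with no known edges and never acquires one. This proves the claims about weak ties. ∎

## 5. Conclusion

Fed its own output, the square predictor fills in a planted community from a vanishing fraction of adopters. At the densities considered in [16], it does so as soon as a growing number of users in the community each have two reported ties. At much lower densities, the critical adoption rate is $1/(\sqrt c\,\rho^3)$. These are asymptotic thresholds for this predictor, and they do not limit what other algorithms can infer from $G_L$.

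Several questions remain. Between the ranges of Theorems 1 and 2 we have determined only the exponent. We conjecture that Theorem 1 holds whenever $\rho^4\ln c\le1-\Omega(1)$, so that hubs give way to ladders exactly at $\rho^4\ln c=1$. It would also be interesting to find the critical mass for pentagons, and to determine how much overlap between communities the iteration tolerates before its errors spread.

## 6. Appendix

### 6.1 Survival of a Time-Varying Walk

The exponent below is the one arising in [1] for two-neighbor bootstrap percolation. We include a proof of the version used in Lemma 6, starting from a binomial estimate.

**Lemma 8.** *Let $\ell\to\infty$ be an integer, and let $Z\sim\mathrm{Bin}(\nu,\pi)$ have mean $\ell y$, where $\ell^2=o(\nu)$. Put $g(y)=y-1-\ln y$. Then $\Pr[Z\ge\ell]$ is at least $e^{-\ell g(y)}/(3\sqrt\ell)$ if $y\le1$, at least $1/2$ if $y\ge1$, and at least $1-e^{-\ell y/8}$ if $y\ge2$.*

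*Proof.* For $y\le1$ we have $\Pr[Z=\ell]\sim(\ell y)^\ell e^{-\ell y}/\ell!$, and $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$. The second bound holds because a binomial median is at least the integer part of the mean. The third is a Chernoff bound. ∎

**Lemma 9.** *Let $u\to\infty$, let $n_0\ge u^3$ be an integer, and let $\gamma=n_0\pi=\Theta(u^{-2})$. Let $X_t\sim\mathrm{Bin}((t-1)n_0,\pi)$ be independent. With probability at least $e^{-(1+o(1))/(2\gamma)}$, we have $2+X_1+\dots+X_t>t$ for all $t\ge1$.*

*Proof.* Put $\ell=\lfloor u\rfloor$, and let block $i\ge1$ consist of steps $i\ell+1,\dots,(i+1)\ell$. It suffices that $X_2\ge2\ell$ and that every block has sum at least $\ell$. These events are independent. The first has probability at least $\frac12(\gamma/(2\ell))^{2\ell}=e^{-O(u\ln u)}$.

The sum in block $i$ dominates $\mathrm{Bin}(i\ell^2n_0,\pi)$, whose mean is $\ell y_i$ with $y_i=i\ell\gamma$. Since $\ell^2\gamma=\Theta(1)$, Lemma 8 shows that the blocks with $y_i\ge2$ all succeed with probability $1-o(1)$. There are $O(u)$ other blocks. They all succeed with probability at least

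$$\exp\Big(-O(u\ln u)-\sum_{y_i\le1}\ell\,g(y_i)\Big).$$

As $g$ is decreasing on $(0,1]$, the sum is at most $\gamma^{-1}\int_0^1g(y)\,dy=1/(2\gamma)$. Finally, $u\ln u=o(1/\gamma)$. ∎
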